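\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Minimax estimation of the time-dependent upper bound in constrained stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic differential equations (SDEs) with a Jacobi-type diffusion term describe forecast uncertainty for quantities, such as solar power, that stay below a time-dependent upper bound. The bound is normally an external input. We determine how accurately it can be learned from $M$ independent paths, each observed without noise at spacing $1/n$, when the drift and the diffusion scale are unknown. We assume that the bound is positive and H\"older of order $s\ge2$, that the Feller indices at both boundaries stay in a compact subset of $(0,\infty)$, and that $2\le M\le n^{1+1/s}/\log^2n$. We obtain the minimax rate of pointwise estimation in probability, up to constants, for every ceiling $b>0$ on the Feller index at the upper bound.

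For $b>2$ the rate is $(Mn)^{-s/(2s+1)}$, and at $b=2$ it gains a logarithm. For $b<2$ there are three regimes, according to whether the closest approach to the bound lasts for the whole estimation window, for a short excursion, or for one observation. For $b<1$ the middle rate does not depend on $n$. One coarse-to-fine algorithm attains all these rates. It uses $s$ and an a priori bound on the model constants, but not $b$. The matching lower bound holds even when the drift and the diffusion scale are known.
\end{abstract}

\section{Introduction}

A probabilistic forecast of solar power must respect a ceiling that moves during the day. SDE models for solar irradiance deal with it by normalizing with a computed maximum (Iversen et al.\ 2014; Badosa et al.\ 2018). Ben Chaabane, Kebaier, Scavino and Tempone (2023), building on Caballero et al.\ (2021), placed the ceiling $h_t$ inside the diffusion coefficient, which becomes $\sqrt{2\alpha\theta_0X_t(h_t-X_t)}$. Their likelihoods, simulations and confidence bands all treat $h$ as known. In their case study it is a clear sky curve multiplied by a calibrated constant.

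This paper asks how well the whole function $h$ can be recovered from the production data. The data carry two kinds of information about it. The paths lie below $h$, and their squared increments measure the distance to $h$.

Each kind has its own literature. Diffusion coefficients of nondegenerate SDEs are estimated from squared increments at regular rates; see Genon-Catalot and Jacod (1993) and, for repeated paths, Ella Mintsa (2025). For independent observations whose distance to an endpoint has a distribution function of order $u^b$, endpoint estimation is nonregular when $b<2$ (Ibragimov and Has'minskii 1981). A frontier of smoothness $s$ is then estimated from $N$ points at the rate $N^{-s/(1+bs)}$ (Hall and Van Keilegom 2009; Jirak, Meister and Rei\ss\ 2014). The last paper is the closest to ours. Neither theory covers the constrained SDE, where the noise in a squared increment vanishes at the bound and the observations near the bound come in rare, strongly dependent clusters.

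Our first contribution is the minimax rate, given in Theorem~\ref{thm:main} for smoothness $s\ge2$ and $2\le M\le n^{1+1/s}/\log^2n$. The parameter that governs it is the Feller index $b$ at the upper bound. For $b<2$ the frontier rate of independent data is reached only when there are enough days. Before that, two other rates occur. Both are polynomially faster than the regular rate when $M$ is a power of $n$.

Our second contribution is an estimator that attains the rate for all $b$ at once, with no logarithmic loss. It halves the estimation window repeatedly and uses each fit to weight the squared increments for the next. When the target accuracy falls below $1/n$, it switches to the envelope linear program of Jirak, Meister and Rei\ss\ (2014). Its stopping rule reverses that of Lepskii (1991), since here the bias is known and the noise level is not. Unlike Jirak, Meister and Rei\ss, we do not adapt to $s$.

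Section~\ref{sec:model} gives the model and the theorem. Section~\ref{sec:upper} constructs and analyzes the estimator, Section~\ref{sec:lower} proves optimality, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:paths} contains the path estimates. Appendix~\ref{app:hell} bounds the Hellinger distance between transition laws with different upper bounds.

\section{Constrained SDE model with an unknown upper bound}\label{sec:model}

Let $[0,1]$ represent a part of the day on which $h$ is positive. On day $j=1,\dots,M$ the production solves
\begin{equation}\label{eq:X}
dX^j_t=\big(\dot p^j_t-\theta^j_t(X^j_t-p^j_t)\big)dt+\sqrt{2cX^j_t(h_t-X^j_t)}\,dW^j_t,\qquad X^j_0\in[0,h_0],
\end{equation}
where
\begin{itemize}
\item the forecast $p^j$ and the reversion speed $\theta^j$ are deterministic and may change from day to day,
\item the upper bound $h$ and the diffusion scale $c=\alpha\theta_0$ are common to all days, and
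\item the initial values and the Wiener processes are all independent.
\end{itemize}
We observe $X_{j,i}=X^j_{t_i}$ at $t_i=i\Delta$, for $i=0,\dots,n$ and $\Delta=1/n$.

Dropping $j$, define the Feller indices at $0$ and at $h$ by
\[
a_t=\frac{\dot p_t+\theta_tp_t}{c\,h_t},\qquad b_t=\frac{\dot h_t-\dot p_t+\theta_t(h_t-p_t)}{c\,h_t}.
\]
Then $Y=X/h$ solves
\begin{equation}\label{eq:Y}
dY_t=c\,[a_t(1-Y_t)-b_tY_t]\,dt+\sqrt{2cY_t(1-Y_t)}\,dW_t .
\end{equation}
The relative gap $G=1-Y$ solves the same equation with the indices exchanged and $W$ replaced by $-W$. We write $U=h-X=hG$. Condition (A) of Ben Chaabane et al.\ (2023), which gives a unique strong solution, says that the indices are nonnegative and bounded. Their Condition (A$'$), under which the boundaries are not reached, says that both are at least $1$. We do not need (A$'$).

Fix $s\ge2$, $\Lambda\ge4$ and $b\in(1/\Lambda,\Lambda]$, and put $\ell=\lceil s\rceil-1$. Let $\mathcal P_b$ be the class of models \eqref{eq:X}, with arbitrary initial laws and measurable indices, such that for all $j,t,t'$,
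\begin{equation}\tag{H}\label{eq:H}
c,\ h_t,\ a^j_t\in[1/\Lambda,\Lambda],\qquad b^j_t\in[1/\Lambda,b],\qquad |\dot h_t|\le\Lambda,\qquad |h^{(\ell)}_t-h^{(\ell)}_{t'}|\le\Lambda|t-t'|^{s-\ell}.
\end{equation}
For $b<2$, set $r_1=(M^{2/b}n)^{-s/(2s+1)}$, $r_3=(Mn)^{-s/(1+bs)}$ and
\[
r_2=\begin{cases}M^{-s/b},&b<1,\\ \big(M^{-1}\log(e+M^{2s-1}/n)\big)^s,&b=1,\\ (Mn^{b-1})^{-s/(1+2s(b-1))},&1<b<2.\end{cases}
\]
The rate is
\begin{equation}\label{eq:rate}
r=r_{n,M}(b)=\begin{cases}(Mn)^{-s/(2s+1)},&b>2,\\ (Mn\log M)^{-s/(2s+1)},&b=2,\\ \max\big\{n^{-s},\,\min\{r_1,\max\{r_2,r_3\}\}\big\},&b<2.\end{cases}
\end{equation}

\begin{Thm}\label{thm:main}
Let $s\ge2$, $\Lambda\ge4$ and $b\in(1/\Lambda,\Lambda]$, and let $M=M_n$ satisfy $2\le M\le n^{1+1/s}/\log^2n$.
\begin{enumerate}
\item The estimator $\hat h$ of Algorithm~\ref{alg}, which depends only on the data, $s$ and $\Lambda$, satisfies
\[
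\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{t\in[1/3,2/3]}\ \sup_{\Pp\in\mathcal P_b}\Pp\big(|\hat h_t-h_t|>Cr\big)=0 .
\]
\item With the infimum taken over all estimators,
\[
\lim_{C\to0}\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{t\in[1/3,2/3]}\ \sup_{\Pp\in\mathcal P_b}\Pp\big(|\tilde h_t-h_t|>Cr\big)\ge\tfrac12 .
\]
This remains true if $\tilde h$ may use $p^j$, $\theta^j$, $c$ and the initial laws.
\end{enumerate}
\end{Thm}

Remark: For $b<2$, put $\mu=b/(1+b(s-1))$ if $b\le1$ and $\mu=b-1+1/s$ otherwise. The regimes are as follows, with the thresholds holding up to logarithms when $b=1$.
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Number of days & Rate & Duration of the closest approach\\ \hline
$M\le n^{b/(2s-1)}$ & $r_1$ & the whole estimation window\\
$n^{b/(2s-1)}\le M\le n^{\mu}$ & $r_2$ & one excursion\\
$M\ge n^\mu$ & $\max\{r_3,n^{-s}\}$ & one observation\\ \hline
\end{tabular}
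\end{center}
For example, if $s=2$ and $b=3/2$, the rates are $(M^{4/3}n)^{-2/5}$, $(M\sqrt n)^{-2/3}$ and $(Mn)^{-1/2}$. They change at $M=\sqrt n$ and $M=n$.

\subsection{A balance equation for the rate}

From now on $n$ is large, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s,\Lambda,b$. To a window length $w$ we attach the accuracy $\delta=w^s$. Define
\[
\psi(v,w)=\Big(\frac1w\int_0^w\frac{dt}{(v+t)^{b}}\Big)^{-1}\asymp
\begin{cases}v^b,&v\ge w,\\ w^b,&v\le w,\ b<1,\\ w/\log(e+w/v),&v\le w,\ b=1,\\ wv^{b-1},&v\le w,\ b>1.\end{cases}
\]
Put $D(w)=nw\delta^2$ if $b>2$, and $D(w)=nw\delta^2\log M$ if $b=2$. If $b<2$, put $D=\max\{D_1,\min\{D_2,D_3\}\}$, where
\[
D_1=(nw\delta^2)^{b/2},\qquad
D_2=\begin{cases}w^b,&b<1,\\ w/\log\big(e+w/(n\delta^2)\big),&b=1,\\ w(n\delta^2)^{b-1},&1<b<2,\end{cases}\qquad D_3=nw\delta^b .
\]
For $w\ge\Delta$ we have $D_1\le D_3$, and also $D_2\le D_3$ if $\delta\ge\Delta$. Moreover $D_2\lesssim D_1$ if $n\delta^2\ge w$, and $D_1\lesssim D_2$ otherwise. Hence, for $b<2$,
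\begin{equation}\label{eq:D}
D(w)\asymp\begin{cases}\psi(v_w,w),&\delta\ge\Delta,\\ \min\{D_2,D_3\},&\delta<\Delta,\end{cases}\qquad v_w=\min\{n\delta^2,\delta\sqrt{nw}\}.
\end{equation}

Let $w_*=r^{1/s}$. Substitution gives $MD_k(r_k^{1/s})\asymp1$ for $k=1,2,3$. Thus $MD(w_*)\gtrsim1$, with $\asymp$ if $w_*>\Delta$. Since $D(Kw)\ge K^{b\wedge1}D(w)$ for $K\ge1$, we obtain
\begin{equation}\label{eq:bal}
MD(Kw_*)\gtrsim K^{b\wedge1},\qquad\text{and}\qquad MD(w_*/K)\lesssim K^{-(b\wedge1)}\ \text{ if }w_*>\Delta .
\end{equation}
The restriction on $M$ gives
\begin{equation}\label{eq:range}
w_*\lesssim(Mn)^{-1/(2s+1)},\qquad Mw_*/n\to0,\qquad nr\to\infty\ \text{ if }b\ge2 .
\end{equation}

Remark: The proofs make the following picture precise. A path at distance $v$ from the bound stays there for a time of order $v$. In the window it supplies $n(v\wedge w)$ increments, each measuring $h$ with error $v$. Their average has accuracy $\delta$ when $v=v_w$, and $\psi(v_w,w)$ is the probability of such an approach. If $\delta<\Delta$, one needs instead a single observation within $\delta$ of the bound. For $b<2$, the window $w_*$ is the shortest in which some day is likely to come close enough.

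\section{Nonparametric estimation of the upper bound $h$}\label{sec:upper}

\subsection{Coarse-to-fine estimation procedure}

All polynomials have degree at most $\ell$, and $\|\cdot\|_I$ is the supremum norm on $I$. The next lemma is in the spirit of Theorem 3.1 of Jirak, Meister and Rei\ss\ (2014).

\begin{Lem}\label{lem:poly}
There are $m\in\mathbb N$ and $\kappa_0>0$, depending only on $\ell$, with the following property. Divide an interval $I$ into $m$ equal cells. If $\int_IQ\le0$ for a polynomial $Q$, then $Q\le-\kappa_0\|Q\|_I$ on some cell. Consequently, if each cell $J$ carries a probability measure $\nu_J$, every polynomial satisfies $\kappa_0\|Q\|_I\le\max_J|\nu_J(Q)|$.
\end{Lem}
\begin{proof}
Take $I=[0,1]$. On the compact set $\{\|Q\|_I=1,\ \int_IQ\le0\}$, the continuous function $Q\mapsto\min_IQ$ is negative, hence at most $-2\kappa_0$ for some $\kappa_0>0$. The derivatives $Q'$ are uniformly bounded there, so a large $m$ works. For the second claim, apply the first to $Q$ or $-Q$.
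\end{proof}

We first estimate $c$ without knowing $h$. Form $\lfloor M/2\rfloor$ disjoint pairs of days. For one pair, write $X,X'$ for the values at $t_i$ and $\nabla X,\nabla X'$ for the following increments. Let $\hat c$ be the projection on $[1/\Lambda,\Lambda]$ of
\begin{equation}\label{eq:chat}
\frac{\sum(X'-X)\big[X'(\nabla X)^2-X(\nabla X')^2\big]}{2\Delta\sum XX'(X'-X)^2},
\end{equation}
where the sums run over the pairs and over $t_i\in[1/2,1)$. Ratios with a zero denominator are set to zero. Each increment then gives a noisy reading $H_{j,i}$ of $h_{t_i}$:
\[
R_{j,i}=\frac{(X_{j,i+1}-X_{j,i})^2}{2\Delta X_{j,i}},\qquad H_{j,i}=X_{j,i}+R_{j,i}/\hat c .
\]
Fix $t_*\in[1/3,2/3]$. Let $w_k=2^{-k}/6$, $\delta_k=w_k^s$ and $I_k=[t_*,t_*+w_k]$. Each $I_k$ is divided into $m$ cells. The constant $C_1=C_1(s,\Lambda)$ is specified in Section~\ref{sec:proof1}.

\begin{algorithm}[H]
\caption{Estimation of the upper bound at time $t_*$}\label{alg}
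\begin{algorithmic}[1]
\State \textbf{Input}: the observations $X_{j,i}$, $s$, $\Lambda$. Set $P_0=0$.
\For{$k=1,2,\dots$ as long as $w_k\ge4m\Delta$}
\If{$\delta_k\ge\Delta$}
\State $\omega_{j,i}\gets\one\{X_{j,i}\ge\Delta/(2\Lambda\delta_k)\}\big/\big((P_{k-1}(t_i)-X_{j,i})^2+\delta_k^2\big)$
\State For each cell $J$, let $\nu_J$ be the $\omega$-weighted average over all $j$ and $t_i\in J$.
\State Let $P_k$ minimize $\max_J|\nu_J(H-P)|$ over polynomials $P$.
\Else
\State Let $P_k$ minimize $\int_{I_k}P$ subject to $P(t_i)\ge X_{j,i}$ for all $j$ and $t_i\in I_k$.
\EndIf
\State If there is no minimizer, or $|P_k(t_*)-P_{k-1}(t_*)|>2C_1\delta_{k-1}$, discard $P_k$ and stop.
\EndFor
\State \textbf{Output}: $\hat h_{t_*}$, the value at $t_*$ of the last retained polynomial.
\end{algorithmic}
\end{algorithm}

Both minimizations are linear programs. Ties are broken by any measurable rule.

\subsection{Information contained in one cell}

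Let $K\ge4m$ be large, and let $k_*$ be the last $k$ with $w_k\ge Kw_*$. For $1\le k\le k_*$, write $w=w_k$, $\delta=\delta_k$ and $D=D(w_k)$. By \eqref{eq:bal} we may assume $MD\ge1$. Put $x_\delta=\Delta/(2\Lambda\delta)$. For a cell $J$ of $I_k$, define the ideal weights and their sum by
\[
\omega^\circ_{j,i}=\frac{\one\{X_{j,i}\ge x_\delta\}}{U_{j,i}^2+\delta^2},\qquad \Omega=\sum_{j}\sum_{t_i\in J}\omega^\circ_{j,i}.
\]

\begin{Lem}\label{lem:info}
There is $\kappa>0$ such that the following hold uniformly over $\mathcal P_b$.
\begin{enumerate}
\item If $\delta<\Delta$, then $U_{j,i}\le\Lambda\delta$ for some $j$ and some $t_i\in J$, except with probability $O(1/(MD))$.
\item If $\delta\ge\Delta$, then $\Omega\ge\Omega_0:=\kappa\sqrt{MD}/\delta^2$, except with probability $O(1/(MD)+e_k)$, where $\sum_{k\le k_*}e_k\to0$ as $n\to\infty$.
\end{enumerate}
\end{Lem}
\begin{proof}
We use the independent processes $\bar G^j\ge G^j$ of Lemma~\ref{lem:comp}.

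If $\delta<\Delta$, then $b<2$ by \eqref{eq:range}. By Lemma~\ref{lem:comp}(2), each day has $\bar G_{t_i}\le\delta$ for some $t_i\in J$ with probability $\gtrsim\min\{D_3,\psi(\delta,w)\}$. This is $\gtrsim D$, because $\delta\ge n\delta^2$. Independence gives the first claim.

Now let $\delta\ge\Delta$. Lemma~\ref{lem:small} gives $\Pp(X_{j,i}<x_\delta)\lesssim(\Delta/\delta)^{1/\Lambda}$. Markov's inequality for the proportion of such observations shows that
\begin{equation}\label{eq:basic}
\Omega\gtrsim Mnw\quad\text{except with probability }O\big((\Delta/\delta)^{1/\Lambda}\big).
\end{equation}
For $b\ge2$ these probabilities sum to $O((nr)^{-1/\Lambda})=o(1)$. This settles the case $b>2$, and also the case $b=2$ when $MD\ge\log^2M$. In the remaining cases we use that $\bar G\le1/2$ implies $X\ge x_\delta$.

Suppose $b=2$ and $MD<\log^2M$. Then $\delta^2\le nw\delta^2\le M^{-1}\log M$, so $\delta\le v:=M^{-1/4}$. Hence $\Omega\gtrsim\sum_jS_j$, with independent terms
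\[
S_j=\sum_{t_i\in J}\frac{\one\{\bar G^j_{t_i}\le1/2\}}{(\bar G^j_{t_i}+v)^2}.
\]
We have $0\le S_j\lesssim nw\sqrt M$, and $\E S_j\gtrsim nw\log M$ by Lemma~\ref{lem:comp}(1). Chebyshev's inequality gives $\delta^2\Omega\gtrsim MD$ except with probability $O(M^{-1/2})=O(1/(MD))$.

Suppose $b<2$, and put $v=v_w\ge\delta$ and $v_0=1/(4+4\Lambda^2)$. If $v>v_0$, then $D\lesssim v^b\lesssim v^2\le nw\delta^2$ and $\Delta/\delta\lesssim n^{-1/2}$. There are $O(\log n)$ scales, so \eqref{eq:basic} suffices.

Finally let $v\le v_0$. Since $v\ge\Delta$, we have $nwv^b\gtrsim\psi(v,w)\asymp D$. Apply Lemma~\ref{lem:comp}(2) to the first half of $J$, and then Lemma~\ref{lem:comp}(3) at the first successful grid time. With probability $\gtrsim D$, a given day has $\bar G\le2(1+\Lambda^2)v\le1/2$ at $\gtrsim n(v\wedge w)$ grid times of $J$. That day contributes $\gtrsim n(v\wedge w)/v^2=\delta^{-2}$ to $\Omega$. By Chebyshev's inequality there are $\gtrsim MD$ such days, except with probability $O(1/(MD))$.
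\end{proof}

\subsection{Proof of the first assertion of Theorem~\ref{thm:main}}\label{sec:proof1}

Fix $\gamma>0$. By Lemma~\ref{lem:c} there is $K_1$ such that, with probability at least $1-\gamma$,
\begin{equation}\label{eq:cgood}
|\hat c-c|\le K_1\big(\Delta+(Mn)^{-1/2}\big).
\end{equation}
We show by induction that, outside further events of small total probability,
\begin{equation}\label{eq:ind}
\|P_k-h\|_{I_k}\le C_1\delta_k,\qquad 0\le k\le k_* .
\end{equation}
This holds for $k=0$ if $C_1\ge6^s\Lambda$. Let $T$ be the Taylor polynomial of $h$ at $t_*$, so that $\|h-T\|_{I_k}\le\Lambda\delta$.

\emph{Envelope step, $\delta<\Delta$.} The polynomial $T+\Lambda\delta$ is feasible. Let $P$ be feasible with no larger integral, and put $Q=P-T-\Lambda\delta$. On the events of Lemma~\ref{lem:info}(1), each cell contains a point where $Q\ge-3\Lambda\delta$. Lemma~\ref{lem:poly} gives $\|Q\|_{I_k}\le3\Lambda\delta/\kappa_0$. So a minimizer exists, and \eqref{eq:ind} holds if $C_1\ge3\Lambda/\kappa_0+2\Lambda$.

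\emph{Weighted step, $\delta\ge\Delta$.} The weights depend on the data through $P_{k-1}$, so we bound the noise uniformly over the possible values of $P_{k-1}$. By the induction hypothesis,
\[
P_{k-1}(t)=T(t)+\delta\sum_{l=0}^\ell q_l\Big(\frac{t-t_*}{w}\Big)^l
\]
with $q$ in a fixed cube $\mathcal Q\subset\mathbb R^{\ell+1}$. Let $\omega_{j,i}(q)$ be the weights for a deterministic $q\in\mathcal Q$. Every derivative of $1/(1+y^2)$ is bounded by a multiple of that function. Therefore $\omega(q)\asymp\omega^\circ$, and the $q$-derivatives of $\omega(q)$ up to order $\ell+1$ are $O(\omega^\circ)$.

Put $\xi_{j,i}=R_{j,i}-\E[R_{j,i}\mid X_{j,i}]$. On $\{X_{j,i}\ge x_\delta\}$, Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:R}
\big|\E[R_{j,i}\mid X_{j,i}]-cU_{j,i}\big|\le C_\Lambda\delta,\qquad \E[\xi_{j,i}^2\mid X_{j,i}]\lesssim U_{j,i}^2+\delta^2,
\end{equation}
where $C_\Lambda$ depends only on $\Lambda$.

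Enumerate the observations of a cell day by day with an index $l$, and let $A_l=\Omega_0+\omega^\circ_1+\dots+\omega^\circ_l$. For predictable weights with $|\omega'_l|\lesssim\omega^\circ_l$, the sums $N_l=\sum_{l'\le l}\omega'_{l'}\xi_{l'}/A_{l'}$ form a martingale, and
\[
\E N_l^2\lesssim\E\sum_{l'}\omega^\circ_{l'}/A_{l'}^2\le1/\Omega_0 .
\]
Summation by parts gives $|\sum\omega'\xi|\le2(\Omega_0+\Omega)\max_l|N_l|$. Apply this and Doob's inequality to $\omega(q)$ and its derivatives. The Sobolev embedding $H^{\ell+1}(\mathcal Q)\subset C(\mathcal Q)$ then yields
\[
\E\sup_{q\in\mathcal Q}\Big(\frac{\sum\omega(q)\xi}{\Omega_0+\Omega}\Big)^2\lesssim\frac1{\Omega_0}.
\]
Combine this with Lemma~\ref{lem:info}(2). Outside an event of probability $O((MD)^{-1/2}+e_k)$, every cell has $\Omega\ge\Omega_0$ and $|\nu_J(\xi)|\le\delta$, whatever the value of $q\in\mathcal Q$.

Now write
\[
H_{j,i}-h_{t_i}=(R_{j,i}-cU_{j,i})/\hat c+(c/\hat c-1)U_{j,i}.
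\]
The first term has $\nu_J$-average at most $\Lambda(C_\Lambda+1)\delta$ in absolute value. For the second, the Cauchy--Schwarz inequality and $\omega U^2\lesssim1$ give $\nu_J(U)\lesssim\min\{1,\sqrt{Mnw/\Omega}\}$. If $Mw\le n$, then by \eqref{eq:cgood} the average of the second term is
\[
O(K_1\Omega_0^{-1/2})=O\big(K_1(MD)^{-1/4}\delta\big).
\]
If $Mw>n$, there is an additional $O(K_1\Delta)$, but then $\delta\ge\Delta\log^{2s}n$. In both cases the average is at most $\delta$ once $K$ and $n$ are large.

Thus $|\nu_J(H-T)|\le C_2\delta$ in every cell, where $C_2=\Lambda(C_\Lambda+2)+1$. By minimality, $|\nu_J(P_k-T)|\le2C_2\delta$. Lemma~\ref{lem:poly} gives \eqref{eq:ind} if $C_1\ge2C_2/\kappa_0+\Lambda$. We take for $C_1$ the largest of the three lower bounds. There is no circularity, because the size of $\mathcal Q$ affects only how large $K$ and $n$ must be.

\emph{Conclusion.} By \eqref{eq:bal}, the probability that \eqref{eq:ind} fails is at most $\gamma+O(K^{-(b\wedge1)/2})+o(1)$. When \eqref{eq:ind} holds, the algorithm retains $P_1,\dots,P_{k_*}$. Later steps move the output by at most $2C_1\sum_{k\ge k_*}\delta_k\le4C_1\delta_{k_*}$. Hence $|\hat h_{t_*}-h_{t_*}|\le5C_1(2K)^sr$. \qed

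\medskip
Remark: The inequality $b^j_t\le b$ was used only in Lemma~\ref{lem:info}, which may be applied to any subset of the days. Suppose that $M'\ge2$ days satisfy it and the others satisfy only $b^j_t\le\Lambda$. Then the same algorithm attains $r_{n,M'}(b)$ without being told which days they are.

\section{Optimality of the rate}\label{sec:lower}

\subsection{Two models with the same drift}

Let $\Delta\le w\le w_*$ and $\eta(t)=\delta\chi((t-t_*)/w)$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, support in $(-1/2,1/2)$ and $\chi(0)>0$. It is scaled so that $1+\eta$ satisfies the conditions on $h$ in \eqref{eq:H}. Put
\[
\varepsilon=\sup_t\big(|\eta|+|\dot\eta|+\Delta|\ddot\eta|\big)\lesssim w^{s-1},\qquad \beta=b-3\varepsilon .
\]
Since $s\ge2$, we have $\varepsilon^2\lesssim\delta$. By \eqref{eq:range}, $\varepsilon\log n\to0$, so
\begin{equation}\label{eq:beta}
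y^\beta\asymp y^b\qquad\text{for }n^{-s}\le y\le1 .
\end{equation}
Both models have $c=1$, initial law $\mathrm{Beta}(3,\beta)$ and drift $3(1-x)-\beta x$. That is, $\theta\equiv3+\beta$ and $p\equiv3/(3+\beta)$. Under $\Pp_0$ the upper bound is $1$, and the process is stationary. Under $\Pp_1$ it is $1+\eta$, and the indices are
\[
a_t=\frac{3}{1+\eta}\ge2,\qquad b_t=\beta+\frac{3\eta+\dot\eta}{1+\eta}\in[b-6\varepsilon,b].
\]
Both models belong to $\mathcal P_b$.

Write $\mathcal H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $d_i(x)$ be this squared Hellinger distance between the two laws of $X_{t_{i+1}}$ given $X_{t_i}=x$. The following bound is proved in Appendix~\ref{app:hell}.

\begin{Lem}\label{lem:hell}
Let $\bar\eta\in\{0,\delta\}$ be an upper bound for $\eta(t_i)$ and $\eta(t_{i+1})$, and put $\rho=n\bar\eta$. Suppose that $b<2$ or $\rho\ge1$. Then, for $x\in(0,1)$ and $u=1-x$,
\[
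d_i(x)\lesssim\frac{\Delta^2}{x^2}+\frac{\varepsilon^4+\bar\eta^2+\Delta^2\rho^\beta\one\{\rho<1\}}{(u+\Delta)^2}.
\]
\end{Lem}

Only $O(nw)$ steps per day meet the support of $\eta$, and $d_i=0$ for the others. For $v\ge0$, let $B_v$ be the event that $U_{j,i}<v$ at the start of one of those steps. Put
\[
\mathcal D_v=\sum_{j,i}\E_0\big[d_i(X_{j,i});\,U_{j,i}\ge v\big].
\]
The total variation distance between the two laws of the data satisfies
\begin{equation}\label{eq:TV}
\mathrm{TV}\le\Pp_0(B_v)+2\sqrt{\mathcal D_v}+5\mathcal D_v .
\end{equation}
Bounds of this type are classical (Jacod and Shiryaev 2003, Section V.4), and the proof is short. Let $y_{j,i}$ be the square root of the one-step likelihood ratio minus $1$ if $U_{j,i}\ge v$, and $0$ otherwise. In the first case its conditional mean is $-d_i/2$ and its conditional second moment is at most $d_i$. So $\E_0\sum y^2\le\mathcal D_v$ and $\E_0|\sum y|\le\sqrt{\mathcal D_v}+\mathcal D_v/2$. Off $B_v$, the likelihood ratio is $\prod(1+y)^2$, and
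\[
\Big(1-\prod(1+y)^2\Big)_+\le2\Big|\sum y\Big|+4\sum y^2 .
\]
This inequality is trivial if $\sum y^2\ge1/4$, and follows from $\log(1+y)\ge y-y^2$ otherwise. Taking expectations proves \eqref{eq:TV}.

\subsection{Proof of the second assertion of Theorem~\ref{thm:main}}

Fix a large $K$. Suppose first that $w_*\ge K\Delta$, and take $w=w_*/K$ and $\bar\eta=\delta$. If $b\ge2$, then $\delta\ge\Delta$ by \eqref{eq:range}, so Lemma~\ref{lem:hell} applies for every $b$. Under $\Pp_0$ the gap $U$ has law $\mathrm{Beta}(\beta,3)$, and $\E_0X^{-2}\lesssim1$. Therefore
\begin{equation}\label{eq:Dv}
\mathcal D_v\lesssim\frac{Mw}{n}+Mnw\big(\delta^2+\Delta^2(n\delta)^\beta\one\{\delta<\Delta\}\big)\,\E_0\big[(U+\Delta)^{-2};\,U\ge v\big].
\end{equation}
The first term tends to $0$. By \eqref{eq:beta}, the last expectation is $O(1)$ if $b>2$, $O(\log(e/v))$ if $b=2$, and $O((v+\Delta)^{b-2})$ if $b<2$. Lemma~\ref{lem:hit} gives $\Pp_0(B_v)\lesssim M\psi(v,w)$ for $v\ge n^{-s}$, and $B_0$ is empty. We now choose $v$.

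\begin{itemize}
\item If $b>2$, take $v=0$. Then $\mathcal D_v\lesssim MD(w)+o(1)$.
\item If $b=2$, take $v=1/(KM)$. Then $\Pp_0(B_v)\lesssim1/K$ and $\mathcal D_v\lesssim MD(w)\log K+o(1)$.
\item If $b<2$ and $\delta\ge\Delta$, put $y=n\delta^2$. Then
\[
\Pp_0(B_v)+\mathcal D_v\lesssim M\big[\psi(v,w)+wyv^{b-2}\big]+o(1).
\]
For $y\ge w$, take $v=\sqrt{yw}$. The bracket is then $O(D_1)$. For $y<w$, take $v=w$, $v=\sqrt{yw}$ or $v=y$ according as $b<1$, $b=1$ or $b>1$. The bracket is then $O(\psi(y,w))$. By \eqref{eq:D}, it is $O(D(w))$ in both cases.
\item If $b<2$ and $\delta<\Delta$, the choice $v=0$ gives $\mathcal D_v\lesssim MD_3+o(1)$. For $b>1$ we have $D_3\le D_2$, so this is $O(MD(w))+o(1)$. For $b\le1$ we may also use the previous item with $y=\Delta$, which gives $O(M\psi(\Delta,w))+o(1)$. Here $\psi(\Delta,w)\lesssim D_2$. This is immediate for $b<1$. For $b=1$, it holds because $w_*\ge\min\{r_1,r_3\}^{1/s}\ge n^{-5/6}$, so both logarithms are of order $\log n$. The better of the two choices gives $O(MD(w))+o(1)$.
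\end{itemize}
By \eqref{eq:bal} and \eqref{eq:TV}, we have $\mathrm{TV}\lesssim K^{-(b\wedge1)/3}+o(1)$ in all cases.

Suppose next that $w_*<K\Delta$, which forces $b<2$. Take $w=\Delta$, and let $t_*$ be the midpoint of a sampling interval. Only one step is affected, and we may take $\bar\eta=0$. Since $\varepsilon\lesssim\Delta$, Lemma~\ref{lem:hell} gives $\mathcal D_0\lesssim M\Delta^2\to0$.

In either situation the two values of $h_{t_*}$ differ by $\chi(0)\delta\ge\chi(0)K^{-s}r$. Under one of the two models, any estimator errs by at least half this difference with probability at least $(1-\mathrm{TV})/2$. Let $n\to\infty$ and then $K\to\infty$. The two models share $p$, $\theta$, $c$ and the initial law, so knowing these does not help. \qed

\section{Conclusions}\label{sec:concl}

Under \eqref{eq:H}, with $s\ge2$ and $2\le M\le n^{1+1/s}/\log^2n$, the time-dependent upper bound can be estimated from the production data alone, and \eqref{eq:rate} is the best possible pointwise rate. The Feller index has two critical values. At $b=2$ the source of information shifts from typical observations to the closest approaches. At $b=1$, below which the bound can be reached, the intermediate rate changes form. Not knowing the index, the drift or the diffusion scale costs only a constant factor.

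The result concerns noise-free observations away from sunrise and sunset, with a bound common to all days. We have not optimized the constants or tested the algorithm on data. Adaptation to $s$, the range $1\le s<2$, and larger $M$ are not treated here.

\appendix

\section{Estimates for the paths and the diffusion scale}\label{app:paths}

\begin{Lem}\label{lem:small}
Suppose that in \eqref{eq:Y} we have $c\in[1/\Lambda,\Lambda]$, $0\le a_t\le\Lambda$ and $b_t\ge\beta$, where $0<\beta\le\Lambda$. Then
\[
\Pp(G_{t+\tau}\le v\mid G_t)\lesssim\Big(\frac v{v+\tau}\Big)^\beta,\qquad 0\le\tau\le1 .
\]
In particular, by symmetry, $\Pp(G_t\le v)+\Pp(Y_t\le v)\lesssim v^{1/\Lambda}$ on $\mathcal P_b$ for $t\ge1/3$.
\end{Lem}
\begin{proof}
Put $\phi(y)=(1-e^{-2c\Lambda y})/(2\Lambda)\asymp y$ and $\lambda(y)=e^{-2c\Lambda y}/(v+\phi(y))$. Then $\lambda'=-c\lambda^2-2c\Lambda\lambda$ and $c\int_0^y\lambda=\log(1+\phi(y)/v)$. The drift of $G$ is at least $c(\beta-2\Lambda G)$, and its squared diffusion coefficient is at most $2cG$. By It\^o's formula,
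\[
\big(1+\phi(\tau-y)/v\big)^{-\beta}\exp\big(-\lambda(\tau-y)G_{t+y}\big),\qquad 0\le y\le\tau,
\]
is a supermartingale. Hence $\E[e^{-G_{t+\tau}/v}\mid G_t]\le(1+\phi(\tau)/v)^{-\beta}$, and Markov's inequality concludes.
\end{proof}

\begin{Lem}\label{lem:comp}
On $\mathcal P_b$ there are independent, identically distributed diffusions $\bar G^j\ge G^j$ with the following properties.
\begin{enumerate}
\item For $t\ge1/3$, the law of $\bar G_t$ dominates a constant multiple of $g^{b-1}dg$ on $[0,1/2]$.
\item Let $v\le1/2$, and let $J'\subset[1/3,1]$ be an interval of length $w/(2m)\ge2\Delta$. Then
\[
\Pp\Big(\min_{t_i\in J'}\bar G_{t_i}\le v\Big)\gtrsim\min\{nwv^b,\psi(v,w)\}.
\]
\item Started at a value at most $v$, the process stays below $2(1+\Lambda^2)v$ for a time $v$ with probability at least $1/2$.
\end{enumerate}
\end{Lem}
\begin{proof}
Let $\bar G^j$ be the relative gap for the constant indices $a_t=1/\Lambda$ and $b_t=b$, driven by $W^j$ and started at $1$. The comparison theorem (Revuz and Yor 1999, Theorem IX.3.7) gives $\bar G^j\ge G^j$.

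With constant indices, the transition law is a mixture of beta laws. The stationary law, here $\mathrm{Beta}(b,1/\Lambda)$, appears in it with a weight that is positive, nondecreasing in $ct$ and independent of the starting point (Ethier and Griffiths 1993). This proves the first claim.

Let $N$ count the $t_i\in J'$ with $\bar G_{t_i}\le v$. The first claim gives $\E N\gtrsim nwv^b$. Lemma~\ref{lem:small} gives
\[
\E N^2\lesssim nwv^{2b}\sum_{0\le k\le nw}(v+k\Delta)^{-b}\le(nwv^b)^2\Big(\frac1{nwv^b}+\frac1{\psi(v,w)}\Big).
\]
The second claim follows from $\Pp(N>0)\ge(\E N)^2/\E N^2$. For the third, apply the maximal inequality to the nonnegative supermartingale $\bar G_y+cb(v-y)$, $0\le y\le v$.
\end{proof}

\begin{Lem}\label{lem:hit}
Under the stationary model $\Pp_0$ of Section~\ref{sec:lower}, and for $v\ge n^{-s}$, the probability that $G$ enters $[0,v]$ during a given interval of length $2w$ is $O(\psi(v,w))$.
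\end{Lem}
\begin{proof}
We use the decomposition of Lyons and Zheng (1988). The process is reversible with respect to $\pi=\mathrm{Beta}(\beta,3)$. For smooth $f$, let $N$ and $\hat N$ be the martingale parts of $f(G_t)$ and $f(G_{2w-t})$. Subtracting the two It\^o formulas gives
\[
f(G_t)-f(G_0)=\tfrac12\big(N_t+\hat N_{2w-t}-\hat N_{2w}\big).
\]
If $f=1$ on $[0,v]$, Doob's inequality bounds the probability in question by
\[
\E_0\sup_{t\le2w}f(G_t)^2\lesssim\int f^2\,d\pi+w\int g\,f'(g)^2\,\pi(dg).
\]
Let $\vartheta$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. By \eqref{eq:beta}, the choice $f(g)=\vartheta(g/v-1)$ gives $O(v^b+wv^{b-1})$. This suffices if $v\ge w$ or $b>1$. If $v<w$, replacing $v$ by $w$ gives $O(w^b)$. This suffices if $b<1$, or if $b=1$ and $w\le ev$. If $b=1$ and $w>ev$, the choice $f(g)=\vartheta\big(\log(g/v)/\log(w/v)\big)$ gives $O(w/\log(w/v))$.
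\end{proof}

\begin{Lem}\label{lem:mom}
On $\mathcal P_b$, with constants depending only on $\Lambda$, the increment over one step satisfies
\[
\E[(\nabla X)^2\mid X]=2c\Delta XU+O(\Delta^2),\qquad \E[(\nabla X)^4\mid X]\lesssim\Delta^2(XU+\Delta)^2 .
\]
\end{Lem}
\begin{proof}
Start the step at time $0$ and condition on $X_0$. The drift $\mu_t(x)=\dot h_tx/h_t+c[a_t(h_t-x)-b_tx]$ is affine with bounded coefficients. For $\sigma_t^2=2cX_tU_t$, It\^o's formula gives $d\sigma_t^2=O(1)\,dt+O(\sigma_t)\,dW_t$. So for $t\le\Delta$ we have $\E\sigma_t^2=\sigma_0^2+O(\Delta)$ and $\E\sigma_t^4\lesssim(\sigma_0^2+\Delta)^2$. The Burkholder--Davis--Gundy inequality gives the second bound. For the first, write
\[
\E(\nabla X)^2=\int_0^\Delta\E\big[\sigma_t^2+2(X_t-X_0)\mu_t(X_t)\big]dt .
\]
The second term has expectation $O(\Delta)$, because $\mu_t$ is affine and the first two moments of $X_t-X_0$ are $O(\Delta)$.
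\end{proof}

\begin{Lem}\label{lem:c}
Uniformly over $\mathcal P_b$ and $M\ge2$, the ratio $|\hat c-c|/(\Delta+(Mn)^{-1/2})$ is bounded in probability.
\end{Lem}
\begin{proof}
Let $S=\sum XX'(X'-X)^2$. By Lemma~\ref{lem:mom}, the bracket in \eqref{eq:chat} has conditional mean $2c\Delta XX'(X'-X)+O(\Delta^2)$, in which $h$ has cancelled. So the ratio \eqref{eq:chat} equals $c+(O(Mn\Delta)+N)/S$, where $N$ is a sum of martingale differences with $\E N^2\lesssim Mn$.

It remains to show that $Mn/S$ is bounded in probability. By Markov's inequality it is enough that each term of $S$ be bounded away from zero in probability, uniformly. Lemma~\ref{lem:small} handles the factors $X$ and $X'$. For the difference, take $t\ge1/2$ and $\tau\le1/6$, and write
\[
X_t=X_{t-\tau}+\sigma_{t-\tau}(W_t-W_{t-\tau})+E .
\]
Since $|\sigma-\sigma'|^2\le|\sigma^2-\sigma'^2|$, we have $\E E^2\lesssim\tau^{3/2}$. Hence
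\[
\sup_y\Pp\big(|X_t-y|\le\tau^{5/8}\big)\lesssim\tau^{1/4}+\E\big[1\wedge(\tau^{1/8}/\sigma_{t-\tau})\big].
\]
By Lemma~\ref{lem:small}, this tends to zero uniformly as $\tau\to0$. Since $X'$ is independent of $X$, the claim follows.
\end{proof}

\section{Hellinger distance between the transition laws}\label{app:hell}

We prove Lemma~\ref{lem:hell} by reducing both transition laws to the squared Bessel kernel
\[
q(\zeta,\xi)=\sum_{l\ge0}\frac{e^{-\zeta}\zeta^l}{l!}\,\frac{\xi^{l+\beta-1}e^{-\xi}}{\Gamma(l+\beta)},\qquad \xi>0,
\]
extended by zero to $\xi\le0$. Moving the upper bound shifts both arguments of $q$ by almost the same amount. The second bound in \eqref{eq:score} shows that the two effects cancel to first order.

\begin{Lem}\label{lem:bessel}
Put $N=1+|\xi-\zeta|/\sqrt{1+\zeta}$. Each moment of $N$ under $q(\zeta,\cdot)$ is bounded uniformly in $\zeta$, and
\begin{equation}\label{eq:score}
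|\partial_\zeta\log q|\lesssim\frac N{\sqrt{1+\zeta}},\qquad |(\partial_\zeta+\partial_\xi)\log q|\lesssim N^2\Big(\frac1{1+\zeta}+\frac1\xi\Big),
\end{equation}
\begin{equation}\label{eq:tail}
\int_0^yq(\zeta,\xi)\,d\xi\lesssim(y\wedge1)^\beta e^{-\zeta/4}\qquad\text{for }0<y\le1+\zeta/4 .
\end{equation}
\end{Lem}
\begin{proof}
The Laplace transform is $(1+\lambda)^{-\beta}e^{-\zeta\lambda/(1+\lambda)}$. So the mean is $\zeta+\beta$ and each cumulant is $O(1+\zeta)$, which bounds the moments of $N$. Markov's inequality with $\lambda=1\vee y^{-1}$ gives \eqref{eq:tail}.

Let $L$ be the Poisson index, $\bar L=\E[L\mid\xi]$ and $z=\zeta\xi$. Then
\[
\partial_\zeta\log q=\bar L/\zeta-1,\qquad \partial_\xi\log q=(\bar L+\beta-1)/\xi-1 .
\]
The conditional probabilities $p_l$ of $L$ satisfy $l(l+\beta-1)p_l=zp_{l-1}$. Thus $\E[L(L+\beta-1)\mid\xi]=z$ and $\bar L=z\,\E[(L+\beta)^{-1}\mid\xi]\le z/\beta$. Jensen's inequality gives $\bar L(\bar L+\beta-1)\le z\le\bar L(\bar L+\beta)$, so $\bar L=\sqrt z+O(1)$.

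For $\zeta<1$, \eqref{eq:score} follows from $\bar L\le z/\beta$. For $\zeta\ge1$, the two derivatives in \eqref{eq:score} equal
\[
\frac{\sqrt\xi-\sqrt\zeta}{\sqrt\zeta}+O\Big(\frac1\zeta\Big)\qquad\text{and}\qquad\frac{(\sqrt\xi-\sqrt\zeta)^2}{\sqrt{\zeta\xi}}+O\Big(\frac1\zeta+\frac1\xi\Big),
\]
and $|\sqrt\xi-\sqrt\zeta|\lesssim N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
The bound is trivial for $x<\Delta$, so let $x\ge\Delta$. Measure time from $t_i$. We use the triangle inequality for $\mathcal H$, the fact that $\mathcal H$ cannot increase under a measurable map, and the bound of $\mathcal H^2$ by relative entropy.

\emph{Step 1: linearizing the drift.} In both models $a_t\ge2$, so $Y$ stays positive. Put $Z=\arccos^2\sqrt Y$. Up to the sign of $W$, It\^o's formula gives
\[
dZ_t=\big(b_t-k_t(Y_t)Z_t\big)dt+\sqrt{2Z_t}\,dW_t,
\]
where, for $y=\cos^2\varphi$,
\[
k_t(y)=\frac{(b_t-\frac12)(1-\varphi\cot\varphi)+(a_t-\frac12)\varphi\tan\varphi}{\varphi^2}.
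\]
This function is smooth at $y=1$, with $|k_t(y)|\lesssim y^{-1/2}$ and $|k_t'(y)|\lesssim y^{-3/2}$. Let $k$ be its value at $y=x$ for the indices $(3,\beta)$. In both models $Y_0=x(1+O(\varepsilon))$, and the indices are within $O(\varepsilon)$ of $(3,\beta)$. Therefore
\[
|k_t(Y_t)-k|^2\lesssim\frac{(Y_t-Y_0)^2}{x^2Y_t}+\frac{\varepsilon^2}x .
\]
Since $a_t\ge2$, the generator maps $1/y$ to a function at most $b_t/y$. So $\E[1/Y_t]\le e^{bt}/Y_0$, and for $t\le\Delta$,
\[
\E\frac{(Y_t-Y_0)^2}{Y_t}=\E Y_t-2Y_0+Y_0^2\,\E\frac1{Y_t}\lesssim\Delta .
\]
Let $\tilde Z$ solve the equation of $Z$ with $k$ in place of $k_t(Y_t)$, from the same initial value. By Girsanov's theorem with localization, the relative entropy of the law of $Z$ with respect to that of $\tilde Z$ is at most
\[
\frac14\,\E\int_0^\Delta Z_t\,|k_t(Y_t)-k|^2dt\lesssim\frac{\Delta^2}{x^2}+\frac{\Delta\varepsilon^2}x\lesssim\frac{\Delta^2}{x^2}+\varepsilon^4 .
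\]
We may therefore replace $Z$ by $\tilde Z$ in both models.

\emph{Step 2: freezing the index.} Let $z_0\le z_1$ be the initial values of $Z$ in the two models. Put $\tau=\int_0^\Delta e^{kt}dt$, $\zeta_0=z_0/\tau$ and $\zeta_1=z_1/\tau$. Since $|k|\Delta\lesssim\sqrt\Delta$, we have $\tau\asymp\Delta$ and
\begin{equation}\label{eq:zeta}
1+\zeta_0\asymp(u+\Delta)/\Delta,\qquad \zeta_1\lesssim1/\Delta,\qquad |k|\lesssim x^{-1/2}\lesssim\sqrt{1+\zeta_0}.
\end{equation}
After a deterministic time change, $e^{k\Delta}\tilde Z_\Delta/\tau$ is the value at time $1$ of a solution of $d\xi_t=\tilde b_t\,dt+\sqrt{2\xi_t}\,dW_t$, where $\tilde b$ is the reparametrized index. Under $\Pp_0$ it has density $q(\zeta_0,\cdot)$. Under $\Pp_1$, the exponential martingale gives the Laplace transform
\[
\exp\Big(-\frac{\zeta_1\lambda}{1+\lambda}-\int_0^1\frac{\tilde b_{1-t}\,\lambda}{1+\lambda t}\,dt\Big).
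\]
This is the law of the sum of the points of a Poisson process with intensity
\[
\nu(y)=\zeta_1e^{-y}+\int_0^1\tilde b_{1-t}\,t^{-2}e^{-y/t}dt .
\]
Freezing $\tilde b$ at $\beta'=\tilde b_1$ gives the intensity $\nu^*(y)=(\zeta_1+\beta'/y)e^{-y}$. The function $\tilde b$ is $O(\varepsilon)$-Lipschitz, so
\[
|\nu-\nu^*|(y)\lesssim\varepsilon\int_0^1t^{-1}e^{-y/t}dt\le\varepsilon e^{-y}\log(1+1/y).
\]
The Hellinger affinity of the two Poisson processes is $\exp(-\frac12\int(\sqrt\nu-\sqrt{\nu^*})^2)$. Their squared distance is thus at most $\int(\nu-\nu^*)^2/\nu^*\lesssim\varepsilon^2/(1+\zeta_1)$.

Next we replace $\beta'$ by $\beta$. Gamma laws with shapes $l+\beta'$ and $l+\beta$ have squared distance $O(\varepsilon^2/(1+l))$, since the Fisher information for the shape is the trigamma function. Averaging over the Poisson index again gives $O(\varepsilon^2/(1+\zeta_1))$. We may therefore use the density $q(\zeta_1,\cdot)$ under $\Pp_1$, at a cost of order
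\begin{equation}\label{eq:eps}
\frac{\varepsilon^2}{1+\zeta_0}\lesssim\frac{\varepsilon^4}{(u+\Delta)^2}+\Delta^2 .
\end{equation}
If $\bar\eta=0$, the two reduced laws coincide and the proof is complete. Assume from now on that $\bar\eta>0$.

\emph{Step 3: a common coordinate.} Let $\Phi(z)=\cos^2\sqrt z$, continued analytically to $z<0$. Let $T_\lambda$ be the flow of a smooth, compactly supported vector field equal to $\sqrt z\cot\sqrt z$ on $[-1,3]$. Then $\Phi(T_\lambda z)=e^{-\lambda}\Phi(z)$ for $z\in[0,\pi^2/4]$ and small $|\lambda|$. Let $\lambda_0$ and $\lambda_1$ be the values of $\log(1+\eta)$ at the start and end of the step. They lie in $[0,\bar\eta]$ and differ by at most $\varepsilon\Delta$. Moreover $z_1=T_{\lambda_0}z_0$.

The next observation is $\Phi(Z_\Delta)$ under $\Pp_0$ and $\Phi(T_{-\lambda_1}Z_\Delta)$ under $\Pp_1$. It thus suffices to compare the densities $q(\zeta_0,\xi)$ and $q(\zeta_1,\Theta(\xi))\Theta'(\xi)$, where
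\[
\Theta(\xi)=\tau^{-1}e^{k\Delta}\,T_{\lambda_1}(y),\qquad y=\tau e^{-k\Delta}\xi .
\]
Write $\Theta(\xi)=\xi+\zeta_1-\zeta_0+f(\xi)$, so that
\[
\tau f(\xi)=e^{k\Delta}(T_{\lambda_1}y-y)-(T_{\lambda_0}z_0-z_0).
\]
The function $T_\lambda y-y$ and its derivative in $y$ are $O(\lambda)$, and its derivative in $\lambda$ is bounded. Also $|y-z_0|\lesssim\Delta(|\xi-\zeta_0|+|k|)$. With \eqref{eq:zeta}, this gives
\begin{equation}\label{eq:f}
|\Theta(\xi)-\xi|\lesssim\rho,\qquad |f'(\xi)|\lesssim\bar\eta,\qquad |f(\xi)|\lesssim\bar\eta\big(|\xi-\zeta_0|+\sqrt{1+\zeta_0}\big)+\varepsilon .
\end{equation}

\emph{Step 4: the joint shift.} For $\vartheta\in[0,1]$, put
\[
\zeta_\vartheta=\zeta_0+\vartheta(\zeta_1-\zeta_0),\qquad \xi_\vartheta=\xi+\vartheta(\Theta(\xi)-\xi),\qquad F_\vartheta(\xi)=q(\zeta_\vartheta,\xi_\vartheta)\,(1+\vartheta f'(\xi)).
\]
We must bound $\int(\sqrt{F_1}-\sqrt{F_0})^2$. Choose $C_0$ such that $|\Theta(\xi)-\xi|\le(C_0-1)\rho$.

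On $\{\xi\ge C_0\rho\}$ we have $\xi_\vartheta\ge\rho$, and
\[
\partial_\vartheta\log F_\vartheta=(\Theta(\xi)-\xi)\,(\partial_\zeta+\partial_\xi)\log q-f\,\partial_\zeta\log q+\frac{f'}{1+\vartheta f'} .
\]
Here and below, $q$ and $N$ are evaluated at $(\zeta_\vartheta,\xi_\vartheta)$. Since $\xi_\vartheta-\zeta_\vartheta=\xi-\zeta_0+\vartheta f$ and $\bar\eta$ is small, \eqref{eq:f} implies $|f|\lesssim\bar\eta N\sqrt{1+\zeta_\vartheta}+\varepsilon$. Also $\bar\eta\lesssim\rho/(1+\zeta_\vartheta)$ by \eqref{eq:zeta}. Hence \eqref{eq:score} gives
\[
|\partial_\vartheta\log F_\vartheta|\lesssim\rho N^2\Big(\frac1{1+\zeta_\vartheta}+\frac1{\xi_\vartheta}\Big)+\frac{\varepsilon N}{\sqrt{1+\zeta_\vartheta}} .
\]
Splitting at $1+\zeta/4$ and using \eqref{eq:tail} below that point, we get
\[
\int_\rho^\infty\frac{N^4}{\xi^2}\,q(\zeta,\xi)\,d\xi\lesssim\frac{1+\rho^{\beta-2}\one\{\rho<1\}}{(1+\zeta)^2},
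\]
where we used that $\beta\le b<2$ when $\rho<1$. Now apply the inequality
\[
(\sqrt{F_1}-\sqrt{F_0})^2\le\frac14\int_0^1(\partial_\vartheta\log F_\vartheta)^2F_\vartheta\,d\vartheta
\]
and change variables from $\xi$ to $\xi_\vartheta$. Since $\zeta_\vartheta\ge\zeta_0$, we obtain
\begin{equation}\label{eq:last}
\int_{\xi\ge C_0\rho}(\sqrt{F_1}-\sqrt{F_0})^2\lesssim\frac{\rho^2+\rho^\beta\one\{\rho<1\}}{(1+\zeta_0)^2}+\frac{\varepsilon^2}{1+\zeta_0}.
\end{equation}

On $\{\xi<C_0\rho\}$ we bound the integrand by $F_0+F_1$. If $2C_0\rho\le1+\zeta_0/4$, then \eqref{eq:tail} bounds the integral by $O((\rho\wedge1)^\beta e^{-\zeta_0/4})$, which is absorbed by the right side of \eqref{eq:last}. Otherwise $\rho\gtrsim1+\zeta_0$, and that right side is bounded below by a constant. So \eqref{eq:last} holds for the integral over the whole line. Together with Step 1, \eqref{eq:zeta} and \eqref{eq:eps}, this proves the lemma.
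\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Badosa, J., Gobet, E., Grangereau, M. and Kim, D. (2018). Day-ahead probabilistic forecast of solar irradiance: a stochastic differential equation approach. In \emph{Renewable Energy: Forecasting and Risk Management}. Springer.
\item Ben Chaabane, K., Kebaier, A., Scavino, M. and Tempone, R. (2023). Data-driven uncertainty quantification for constrained stochastic differential equations and application to solar photovoltaic power forecast data. arXiv:2302.13133.
\item Caballero, R., Kebaier, A., Scavino, M. and Tempone, R. (2021). Quantifying uncertainty with a derivative tracking SDE model and application to wind power forecast data. \emph{Stat. Comput.} 31. arXiv:2006.15907.
\item Ella Mintsa, E. M. (2025). Minimax rates of convergence for the nonparametric estimation of the diffusion coefficient from time-homogeneous SDE paths. arXiv:2501.15933.
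\item Ethier, S. N. and Griffiths, R. C. (1993). The transition function of a Fleming--Viot process. \emph{Ann. Probab.} 21, 1571--1590.
\item Genon-Catalot, V. and Jacod, J. (1993). On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 119--151.
\item Hall, P. and Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. \emph{Bernoulli} 15, 614--633.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Iversen, E. B., Morales, J. M., M\o ller, J. K. and Madsen, H. (2014). Probabilistic forecasts of solar irradiance using stochastic differential equations. \emph{Environmetrics} 25, 152--164.
\item Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
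\item Jirak, M., Meister, A. and Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.} 42, 1970--2002.
\item Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.
\item Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\end{list}

\end{document}
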